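# Online Commitment with Unknown Supply: Exact Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Relief agencies book crews and vehicles before they know how much supply will arrive, when, or where. For a single stock of one item, Neoh, Choo, Yue and Tambe showed that the optimal competitive ratio is $4/3$. They left open hierarchical networks, commodities that share transport, and replenishment.

We study these features in a model where orders arrive online, each with an arbitrary finite menu of plans, one of which must be chosen irrevocably. Orders interact only through the supply, and all unmet demand carries the same penalty. Supply is matched to commitments optimally, which can be done online in tree hierarchies.

For every network, we determine the optimal randomized competitive ratio against an oblivious adversary. It is an explicit function of one partial order: inclusion among the sets of sources that different demands may use. The ratio is $4/3$ for one delivery, rises to $e/(e-1)$ when one commodity comes in instalments, and equals $2-1/m$ for $m\ge3$ commodities delivered once each. A second exact formula covers divisible plans. We also give an optimal consistency–robustness tradeoff for single-class orders, and a guarantee for stochastic systems in which a missing unit costs at most one lost sale.

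## 1 Introduction

A vaccination campaign must decide which clinics to staff months before its doses are delivered. A food bank must divide a truck among several products without knowing which will run out. Donations may be small, late, or restricted to one region. A generous plan then pays for operations that have nothing to distribute, and a cautious plan turns away people who could have been served.

Neoh, Choo, Yue and Tambe [NCYT26] studied this tension in the Online Shared Supply Allocation problem (OSSA). They proved that $4/3$ is the optimal ratio, up to an additive term. Their model has one hub, one item and one delivery. Once trucks travel full, it also has a constant cost per unit at each site, so the only real decision is *how much* demand to decline.

In a larger network the planner must also choose *which* demand to decline. Suppose a free truck can carry $m-1$ of $m$ unit loads, each of a different commodity, and one random commodity later proves to be one unit short. A clairvoyant planner leaves that load behind and loses one unit. An online planner loses $2-1/m$ in expectation. So $4/3$ does not survive in general, and we ask what replaces it.

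**Relation to prior models.** We introduce *Online Commitment with Unknown Supply* (OCUS, Definition 1). It keeps the objective and the clairvoyant benchmark of OSSA. It allows any number of sources, and any fixed charges, routing costs or shared capacities within an order. It omits safety stock and the rounding of shipments to full trucks, which affect only the additive term in [NCYT26].

**Our contributions.** Let $P$ be the set of demand classes, ordered by inclusion of their eligible sources.

- **An optimal policy for every network.** A policy that never observes the supply achieves an explicit ratio $\alpha(P)$ with no additive term (Theorem 6). If plans are divisible, a deterministic version achieves an explicit ratio $\alpha^\circ(P)$. The same holds up to an additive constant if orders come from a fixed finite catalog (Theorem 7).
- **Matching lower bounds.** Neither ratio can be improved on any network, even by a randomized algorithm that knows the supply (Propositions 8 and 9).
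- **Learning-augmented OCUS.** When each order concerns one class, the consistency–robustness curve of [NCYT26] remains achievable and optimal for arbitrary menus (Theorem 11).
- **Stochastic systems.** Suppose one commodity is delivered once, and a missing unit costs at most one lost sale. Then planning for a suitably randomized supply level costs at most $4/3$ times as much as planning for the true one, plus a term for surplus stock (Theorem 12).

The table lists the main cases (Corollary 10).

| Network | $\alpha(P)$ | $\alpha^\circ(P)$ |
|---|---|---|
| One commodity, one delivery | $4/3$ | $4/3$ |
| One commodity, $K$ deliveries | $\big(1-(\frac K{K+1})^{K+1}\big)^{-1}\to\frac e{e-1}$ | $\to1.4659\ldots$ |
| Two commodities, one delivery each | $(5+4\sqrt2)/7\approx1.522$ | the same |
| $m\ge3$ commodities, one delivery each | $2-1/m$ | the same |
| $m\ge2$ commodities, $K\to\infty$ deliveries each | $1+\frac1{m(e^{1/m}-1)}$ | $1+\frac1{m\ln(m/(m-1))}$ |

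Appendix A contains all proofs.

## 2 Model

**Notation.** Write $(r)_+=\max\{r,0\}$ and $x(A)=\sum_{b\in A}x_b$. For $x\ge0$, let $|x|$ be the sum of its coordinates. The $b$-th unit vector is $e_b$. The penalty per unit of unmet demand is normalized to $1$.

**Definition 1 (OCUS).** A *network* has a finite set $S$ of sources and a finite nonempty set $P$ of demand classes. Class $b$ may draw on a nonempty set $N(b)\subseteq S$. The network is known, and the supply $s\in\mathbb R_+^S$ is unknown.

An *order* has a demand $d\in\mathbb R_+^P$ and a finite nonempty menu of *plans*. Plan $i$ has an operating cost $w_i\ge0$ and commits to serving $x_i$, where $0\le x_i\le d$. Its *declined demand* is $u_i=d-x_i$, and its *nominal cost* is $V_i=w_i+|u_i|$.

If plan $i_j$ is chosen for order $j$ and $x=\sum_jx_{i_j}$, then

$$\mathrm{cost}=\sum_jV_{i_j}+Q(x).$$

Here the *shortfall* $Q(x)$ is the amount of $x$ left unserved by a best fractional assignment of supply to eligible classes.

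By the max-flow min-cut theorem,

$$Q(x)=\max_{J\subseteq S}\big[x(A_J)-s(J)\big],\qquad A_J=\{b:N(b)\subseteq J\}.\tag{1}$$

**Online order of events.**

1. An oblivious adversary fixes the supply and the sequence of orders.
2. Orders are revealed one at a time, and the algorithm irrevocably picks a plan for each.
3. Commitments that cannot be supplied incur the penalty. Operating costs are not refunded.

The benchmark OPT chooses its plans knowing the whole instance.

**Examples.** A source can stand for a commodity, a depot and a delivery date together. In OSSA there is one source. Each unit of demand is an order with two plans: decline it, or serve it at the site's per-unit shipping cost. With $K$ instalments, class $k$ is the demand of period $k$ and $N(k)=\{1,\dots,k\}$. With $m$ commodities, $N(b)=\{b\}$.

**Simplifying model assumptions.** We merge classes with the same eligible sources. Then $b\preceq a\iff N(b)\subseteq N(a)$ is a partial order. It says that any stock saved by declining class $b$ can serve class $a$. Instalments give a chain, and commodities give an antichain.

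Write ${\uparrow}b=\{a:a\succeq b\}$ and ${\downarrow}a=\{b:b\preceq a\}$. An *ideal* is a downward closed subset of $P$, and a *filter* is an upward closed one. Both may be empty.

The assignment that defines $Q$ needs no foresight in a *tree hierarchy*. There, each commodity has a rooted tree of depots. Deliveries reach depots at the start of each date and can be stored. Demand at a depot is committed before it falls due, and may use stock held at that depot or at an ancestor. Every row of the table is a tree hierarchy.

**Lemma 2 (Online dispatch).** *In a tree hierarchy, serving each commitment when it falls due from the nearest eligible depot with stock leaves exactly $Q(x)$ unserved.*

## 3 Related Work

**Unknown and replenished supply.** The closest work is [NCYT26]. Our hard instances generalize its two-scenario construction, and its thresholds are a feasible solution to the two-plan case of our linear program. Mahdian and Saberi [MS06] and Udwani [Udw23] maximize revenue under unknown supply or budgets. Kang, Liu and Udwani [KLU25] show that, with adversarial arrivals and large initial inventories, replenishment preserves the ratios of many reward-maximization problems. In our cost model, instalments strictly increase the optimal ratio. Regret under replenishment is studied in [CZM+26, LJX26].

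**Online algorithms and resource allocation.** Alon, Azar and Gutner [AAG05] minimize rejections with known capacities and preemption. Our ratio for $K$ instalments is the sequence familiar from randomized ski rental (see [KMMO94]). It is also the reciprocal of the ratio of Feng and Niazadeh [FN22] for matching in $K+1$ batches. We know of no reduction from OCUS to either problem. Charging each decision for the harm it could do to the benchmark resembles the compensated coupling of Vera and Banerjee [VB21].

**Worst-case regret.** For a single order, our policy solves a randomized relative-regret problem. Poursoltani and Delage [PD22] study how to compute solutions to two-stage regret problems. Our question is how large the optimal relative regret can be over all menus.

## 4 Shortfall Hedging

For $v\in\mathbb R^P$, define

$$\mathrm{gap}(v)=\max_{A\text{ ideal}}v(A).$$

This function is nonnegative, convex and subadditive. It can be computed with one minimum cut [Pic76]. Every set $A_J$ in (1) is an ideal, so for every supply,

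$$Q(x)\le Q(x')+\mathrm{gap}(x-x').\tag{2}$$

This inequality lets us treat the orders separately.

**Lemma 3 (Comparison).** *Let $(i_j)$ and $(k_j)$ be two sequences of plans, and let $x'=\sum_jx_{k_j}$. The cost of $(i_j)$ is at most*

$$\sum_j\big[V_{i_j}+\mathrm{gap}(u_{k_j}-u_{i_j})\big]+Q(x').$$

**A hedging policy.** The algorithm does not know which plan OPT will use, so it protects itself against all of them.

> **Algorithm 1: Shortfall Hedging (SH).** For each arriving order:
>
> 1. Minimize $\rho\ge1$ over distributions $\nu$ on the menu, subject to
> $$\sum_i\nu_i\big[V_i+\mathrm{gap}(u_k-u_i)\big]\le\rho V_k\quad\text{for every plan }k.\tag{3}$$
> 2. Commit to a plan drawn from $\nu$.

The running time is polynomial in the sizes of the network and the menu. Always picking the nominally cheapest plan satisfies (3) with $\rho=2$.

For a unit order that costs $w\le1$ to serve and is served with probability $\gamma$, the constraints are $\gamma w+1-\gamma\le\rho w$ and $1+\gamma w\le\rho$. The threshold $\gamma=\min\{1,1/(3w)\}$ of [NCYT26] satisfies both with $\rho=4/3$.

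**The value of the program.** Define

$$\Phi(z)=\sum_{b\in P}\frac{z_b}{1+z({\uparrow}b)},\qquad\delta(P)=\max_{z\in\mathbb R_+^P}\frac{\min\{1,\Phi(z)\}}{1+|z|},\qquad\alpha(P)=\frac1{1-\delta(P)}.$$

The maximum exists because the objective is continuous and vanishes at infinity. Every maximizer has $\Phi(z)\le1$, since otherwise shrinking $z$ slightly would improve it. Also $\delta(P)\le1/2$, because $\Phi(z)\le|z|$.

**Lemma 4 (Hedging).** *For every finite nonempty family of pairs $(V_i,u_i)$ with $u_i\in\mathbb R_+^P$ and $V_i\ge|u_i|$, system (3) is feasible with $\rho=\alpha(P)$.*

This is the main technical step. By the minimax theorem, we may fix a distribution over the benchmark's plan. Let $W(v)$ be the expected amount of stock saved by declining $v$ that cannot reach demand declined by the benchmark. We show that a sublevel set of $W$ contains a simplex with vertices $0$ and $y_be_b$. We also show that it lies inside the polytope $\{v:v({\uparrow}b)\le y_b\text{ for all }b\}$, for the same numbers $y_b$. These two inclusions reduce an arbitrary distribution over an arbitrary menu to a single vector $z$.

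**Divisible plans.** Sometimes a convex combination of plans can itself be executed, with the averaged cost and service. For this setting, define

$$\Psi(f)=\sum_{b\in P}\frac{f_b}{1-f({\uparrow}b)},\qquad\delta^\circ(P)=\sup_{f\ge0,\ |f|<1}\frac{|f|}{1+\Psi(f)},\qquad\alpha^\circ(P)=\frac1{1-\delta^\circ(P)}.$$

Again $\delta^\circ(P)\le1/2$, because $\Psi(f)\ge|f|$.

**Lemma 5 (Fractional hedging).** *Under the hypotheses of Lemma 4, some convex combination $(\bar V,\bar u)$ of the pairs satisfies $\bar V+\mathrm{gap}(u_k-\bar u)\le\alpha^\circ(P)V_k$ for every $k$.*

## 5 Advice-free OCUS

Let $P_j$ be the subposet of classes in which order $j$ has positive demand. We take $\alpha(\emptyset)=1$.

**Theorem 6.** *On every network and every sequence of orders,*

$$\mathbb E[\mathrm{cost}(\mathrm{SH})]\le\max_j\alpha(P_j)\cdot\mathrm{cost}(\mathrm{OPT})\le\alpha(P)\cdot\mathrm{cost}(\mathrm{OPT}).$$

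In particular, single-class orders admit ratio $4/3$ on every network. Hierarchy and replenishment raise the ratio only when one decision ties several classes together.

**Theorem 7.** *If both the algorithm and OPT may execute convex combinations of plans, a deterministic algorithm has ratio $\alpha^\circ(P)$. If plans are indivisible but all orders come from a finite catalog, a deterministic algorithm has cost at most $\alpha^\circ(P)\cdot\mathrm{cost}(\mathrm{OPT})+\beta$, where $\beta$ depends only on the catalog.*

**Lower bounds.** Both theorems are tight on every network. The next two statements hold even if the supply is known in advance. They also hold if the order sequence is known instead.

**Proposition 8.** *For every network and $\varepsilon>0$, no randomized algorithm guarantees expected cost at most $(\alpha(P)-\varepsilon)\cdot\mathrm{cost}(\mathrm{OPT})+\beta$ with $\beta$ independent of the orders and the supply.*

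**Proposition 9.** *For every network and $\varepsilon>0$, there is a finite catalog on which no randomized algorithm guarantees expected cost at most $(\alpha^\circ(P)-\varepsilon)\cdot\mathrm{cost}(\mathrm{OPT})+\beta$ for a constant $\beta$. This holds with divisible or indivisible plans.*

The *width* of $P$ is the size of its largest antichain. Up to a constant factor, it determines how far below $2$ the ratio lies.

**Corollary 10.** *The values in the table of Section 1 hold. There $1.4659\ldots=\xi/(\xi-1)$, where $\xi>1$ solves $\xi=2+\ln\xi$. If $P$ has width $m$, then*

$$2-\frac1m\le\alpha(P)\le1+\frac1{m(e^{1/m}-1)}\le2-\frac1{2m+1}.$$

**Other shortfall costs.** Theorems 6 and 7 use only $Q\ge0$ and (2). They therefore cover two further settings.

- *Emergency supply.* Suppose $q$ extra units, usable by any class, can be bought for $h(q)\ge0$ once the shortfall is known. The shortfall cost becomes $\inf_{q\ge0}[h(q)+(Q(x)-q)_+]$. This is nondecreasing and $1$-Lipschitz in $Q(x)$, so (2) persists.
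- *Priority classes.* Suppose one stock is rationed optimally among classes with penalties $p_1<\dots<p_K$, after all commitments are made. Measure each class in units of its penalty. By linear programming duality, the shortfall cost is $\max_{\pi\ge0}[\sum_k\min\{1,\pi/p_k\}x_k-\pi s]$. Each coefficient vector is a convex combination of indicators of prefixes, so (2) holds for a chain. The ratio is therefore below $e/(e-1)$, however far apart the penalties are.

## 6 Learning-Augmented OCUS

Suppose each order comes with a recommended plan, perhaps computed from a forecast. Let ADV be the policy that follows every recommendation. For $\lambda\in(0,1/3]$, set

$$C=1+\lambda,\qquad R=\frac{(1+\lambda)^2}{4\lambda}.$$

In (3), replace $\rho$ by $C$ when $k$ is the recommended plan, and by $R$ otherwise. Call the resulting policy $\mathrm{SH}(\lambda)$.

**Theorem 11.** *If each order has demand in a single class, these constraints are feasible and*

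$$\mathbb E[\mathrm{cost}(\mathrm{SH}(\lambda))]\le\min\{C\cdot\mathrm{cost}(\mathrm{ADV}),\ R\cdot\mathrm{cost}(\mathrm{OPT})\}.$$

*No algorithm with the first guarantee can replace $R$ by a smaller number.*

## 7 Stochastic Systems

Lemma 4 also applies when the plans are entire control policies. Consider a system with $m$ commodities, each delivered once, whose supply vector lies in a finite set $\Sigma$. The total demands $D_b$ are integrable and do not depend on the supply or the controls. Demand can be served only by units withdrawn from the supply. The cost is a nonnegative operating cost plus lost demand. The dynamics are otherwise arbitrary.

For each $r\in\Sigma$, we are given a policy $\pi_r$ designed for supply $r$. It withdraws $X_b^r\le r_b$ units of commodity $b$ and has finite expected cost $V_r$.

We assume that *a missing unit costs at most one lost sale*. That is, running $\pi_r$ when the supply is $s$ has expected cost at most $V_r+\sum_b\mathbb E(X_b^r-s_b)_+$. This holds, for example, if missing units can be bought at the penalty price.

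**Theorem 12.** *Let $\alpha_m$ be the value of $\alpha$ on an antichain of size $m$, so $\alpha_1=4/3$. Let $\beta=\max_r\sum_b\mathbb E(X_b^r-D_b)_+$. Under the assumptions above, there is one distribution over $r$ such that, for every $s\in\Sigma$, running $\pi_r$ has expected cost at most $\alpha_mV_s+\beta$. The factor $\alpha_m$ is best possible over this class of systems, even when $\beta=0$.*

## 8 Conclusion, discussions, and future directions

The optimal ratio for OCUS depends only on which demands can use the stock that other demands release. The constant $4/3$ of [NCYT26] is the value for a one-point order, and it needs no linearity of costs. Uncertainty about timing leads to $e/(e-1)$. Uncertainty about which of many commodities is scarce leads to $2$.

Three questions remain open. We do not model capacity shared between different orders. Outside tree hierarchies, we assume that supply is assigned to commitments in hindsight. Finally, we do not know the consistency–robustness frontier for orders that span several classes.

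## A Deferred proofs

### A.1 Proofs for Sections 2 and 4

**Proof of Lemma 2.** Index sources and classes by pairs (depot $v$, date $t$), with dates $1,\dots,T$. Define $\tau(v)$ from the root downward: it is the last date, no later than $\tau(\text{parent of }v)$, at whose end $v$ is empty. For a root the bound is $T$. If there is no such date, set $\tau(v)=0$.

Let $J=\{(v,t):t\le\tau(v)\}$. Since $\tau$ does not increase down a tree, class $(v,t)$ lies in $A_J$ exactly when $t\le\tau(v)$.

Depot $v$ hands out all of its supply in $J$ by date $\tau(v)$. Suppose it serves depot $v'$ at a date $t\le\tau(v)$. Every depot strictly below $v$ on the path to $v'$ is then empty at the end of date $t$. Induction along this path gives $\tau(v')\ge t$. So all supply in $J$ goes to classes in $A_J$, and these classes can use no other supply.

If demand is lost at $(v',t)$, the whole path from the root to $v'$ is empty. The same induction gives $(v',t)\in A_J$. The total loss is therefore $x(A_J)-s(J)$, which is at most $Q(x)$ by (1). No assignment loses less than $Q(x)$. ∎

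**Proof of Lemma 3.** We have $x-x'=\sum_j(u_{k_j}-u_{i_j})$. Apply (2) and the subadditivity of gap. ∎

**Proof of Lemma 4.** Consider the finite zero-sum game with payoff $V_i+\mathrm{gap}(u_k-u_i)-\alpha(P)V_k$. Fix any distribution of $k$, and write $(V,U)=(V_k,u_k)$. Let

$$c=\min_i\big[V_i+\mathbb E\,\mathrm{gap}(U-u_i)\big].$$

By the minimax theorem, it suffices to show that $c\le\alpha(P)\,\mathbb EV$. Equivalently, we show that $c-\mathbb EV\le\delta(P)\,c$.

Put $M=\mathbb E|U|$ and $t=c-M$. If $t\le0$, then $c\le M\le\mathbb EV$ and we are done. Assume $t>0$.

*Step 1: eliminating the costs.* For $v\in\mathbb R_+^P$, define

$$W(v)=\mathbb E\max_{B\text{ filter}}\big[v(B)-U(B)\big].$$

This is a fixed, nonnegative, continuous and convex function with $W(0)=0$. Filters are the complements of ideals, so $W(v)=|v|+\mathbb E\,\mathrm{gap}(U-v)-M$.

The definition of $c$ now gives $V_i-|u_i|\ge t-W(u_i)$ for every $i$. We also have $V_i-|u_i|\ge0$. Hence $V\ge|U|+t-\min\{t,W(U)\}$. Taking expectations,

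$$c-\mathbb EV\le\mathbb E\min\{t,W(U)\}.\tag{4}$$

*Step 2: the sublevel set.* The smallest filter containing $b$ is ${\uparrow}b$. So for $y\ge0$,

$$W(ye_b)=\mathbb E\big(y-U({\uparrow}b)\big)_+.$$

This function of $y$ is continuous, unbounded, zero at $0$, and strictly increasing wherever it is positive. Let $y_b>0$ be the unique solution of $W(y_be_b)=t$. Equivalently,

$$y_b=t+\mathbb E\min\{y_b,U({\uparrow}b)\}.\tag{5}$$

We claim that every $v\ge0$ with $W(v)\le t$ satisfies

$$v({\uparrow}b)\le y_b\ \text{ for all }b,\qquad\text{and}\qquad W(v)\le t\sum_b\frac{v_b}{y_b}.\tag{6}$$

For the first part, keep only the filters $\emptyset$ and ${\uparrow}b$ in the definition of $W$. This gives

$$t\ge W(v)\ge\mathbb E\big(v({\uparrow}b)-U({\uparrow}b)\big)_+=W\big(v({\uparrow}b)\,e_b\big),$$

so $v({\uparrow}b)\le y_b$.

The second part is immediate if $\sum_bv_b/y_b\ge1$. Otherwise $v$ is a convex combination of the points $y_be_b$, with weights $v_b/y_b$, and the origin. Convexity of $W$ then gives the bound.

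*Step 3: truncation.* If $W(U)\le t$, let $\tilde U=U$. Otherwise, let $\tilde U$ be a point on the segment from $0$ to $U$ with $W(\tilde U)=t$. In both cases $\tilde U\le U$ and $W(\tilde U)=\min\{t,W(U)\}$.

Set $z=\mathbb E\tilde U/t$. Then $t|z|\le M$, so

$$t(1+|z|)\le c.\tag{7}$$

The first part of (6) gives $\tilde U({\uparrow}b)\le\min\{y_b,U({\uparrow}b)\}$. By (5), it follows that $y_b\ge t(1+z({\uparrow}b))$. The second part of (6) then gives

$$\mathbb EW(\tilde U)\le t\sum_b\frac{tz_b}{y_b}\le t\,\Phi(z).$$

Also $\mathbb EW(\tilde U)\le t$. Combining these bounds with (4) and (7),

$$c-\mathbb EV\le t\min\{1,\Phi(z)\}\le\delta(P)\,t(1+|z|)\le\delta(P)\,c.\qquad∎$$

**Proof of Lemma 5.** Now let the adversary choose a plan $k$ and an ideal $A$, with payoff $V_i+u_k(A)-u_i(A)-\alpha^\circ(P)V_k$. A mixed strategy over $i$ that keeps every payoff nonpositive gives the required convex combination.

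Fix a distribution of $(k,A)$. Write $(V,U)=(V_k,u_k)$, $M=\mathbb E\,U(A)$ and $\theta_b=\Pr(b\notin A)$. Then

$$c:=\min_i\mathbb E\big[V_i+U(A)-u_i(A)\big]=M+t,\qquad t:=\min_i\big[V_i-|u_i|+\theta\cdot u_i\big]\ge0.$$

By the minimax theorem, it suffices to show that $c-\mathbb EV\le\delta^\circ(P)\,c$. This is clear if $t=0$, so assume $t>0$.

For $A\ne\emptyset$, let $a(A)$ maximize $\theta$ over $A$. Then

$$t\le V-|U|+\theta\cdot U\le V-U(A)+\theta_{a(A)}U(A).$$

Put $\phi=\min\{1,\theta_{a(A)}U(A)/t\}$. For $A=\emptyset$ put $\phi=0$, and note that $V\ge t$. Since $V\ge U(A)$, in all cases $V\ge U(A)+t(1-\phi)$.

Define

$$f_b=\mathbb E\big[\phi\,\mathbf 1\{a(A)=b\}\big],\qquad M_b=\mathbb E\big[U(A)\,\mathbf 1\{a(A)=b\}\big].$$

Then $|f|\le1$, $\sum_bM_b=M$, $tf_b\le\theta_bM_b$, and $c-\mathbb EV\le t|f|$.

If $a(A)\succeq b$, then $b\in A$, because $A$ is an ideal. Hence $f({\uparrow}b)\le1-\theta_b$. For $0<\kappa<1$, the vector $f'=\kappa f$ therefore satisfies $|f'|<1$ and $tf'_b\le(1-f'({\uparrow}b))M_b$. Dividing by $1-f'({\uparrow}b)$ and summing gives $t\Psi(f')\le M$. Thus

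$$\kappa(c-\mathbb EV)\le t|f'|\le\delta^\circ(P)\,t\big(1+\Psi(f')\big)\le\delta^\circ(P)\,c.$$

Let $\kappa\to1$. ∎

### A.2 Proofs for Section 5

**Proof of Theorem 6.** The ideals of $P_j$ are exactly the intersections of $P_j$ with ideals of $P$. So for vectors supported on $P_j$, gap is the same in both posets. By Lemma 4, the program for order $j$ has value at most $\alpha(P_j)$. If $P_j$ is empty, the cheapest plan gives value $1$.

Apply Lemma 3 with the plans $(k_j)$ of OPT, which do not depend on the algorithm's random choices. Taking expectations gives

$$\mathbb E[\mathrm{cost}(\mathrm{SH})]\le\sum_j\alpha(P_j)V_{k_j}+Q(x').$$

This proves the first inequality. Extending $z$ by zeros shows that $\delta(P_j)\le\delta(P)$, which proves the second. ∎

**Proof of Theorem 7.** With divisible plans, execute the combination from Lemma 5 for each order. Since gap is convex, the inequality of Lemma 5 also holds when $(V_k,u_k)$ is replaced by any convex combination of plans. Lemma 3 then gives ratio $\alpha^\circ(P)$.

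With a catalog, fix the weights $\nu$ of this combination for each type of order. At the $n$-th occurrence of a type, choose a plan $i$ that has been used fewer than $n\nu_i$ times. One exists because the counts sum to $n-1$. Each count then stays at most $n\nu_i+1$.

Compared with the divisible solution, the nominal cost rises by at most $\sum_iV_i$, where the sum is over all plans in the catalog. By (2), the shortfall rises by at most $\sum_i|x_i|$. The divisible optimum is no larger than the indivisible one, so $\beta=\sum_i(V_i+|x_i|)$ suffices. ∎

Both lower bounds use one construction. Given a vector $y>0$, the *test order* has demand $y$ and the following plans:

- Plan $0$ serves everything at operating cost $1$.
- Plan $b\in P$ declines all of class $b$ and serves the rest at operating cost $0$.

**Lemma 13 (Hard scenarios).** *There are scenarios indexed by $\{0\}\cup P$, each beginning with the test order, with these properties.*

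1. *In scenario $0$, OPT pays at most $1$.*
2. *In scenario $a\in P$, OPT pays at most $y_a$. An algorithm that declines the vector $u$ in the test order has shortfall at least $y_a-u({\downarrow}a)$.*

*The scenarios can be chosen to share one order sequence, or to share one supply vector.*

*Proof.* First let the test order be the only order. Scenario $0$ has ample supply. In scenario $a$, for each $b\ne a$, add $y_b$ units to one source of $N(b)$. Choose this source outside $N(a)$ whenever $b\not\preceq a$. Plan $a$ then has no shortfall. Moreover $s(N(a))=y({\downarrow}a)-y_a$. Taking $J=N(a)$ in (1), so that $A_J={\downarrow}a$, gives the shortfall bound.

For a common supply vector, put $|y|$ units at every source. Scenario $0$ has no further order. In scenario $a$, a second order demands $s(N(a))-y({\downarrow}a)+y_a\ge0$ units of class $a$. Its only plan serves all of them at no cost. Under plan $a$, assign the test order as before, and give what remains in $N(a)$ to the second order. There is no shortfall. Taking $J=N(a)$ in (1) again gives the bound. ∎

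**Proof of Proposition 8.** Let $z$ attain $\delta(P)$, so that $\Phi(z)\le1$. Apply Lemma 13 with $y_b=1+z({\uparrow}b)$. Draw scenario $a$ with probability $z_a/y_a$, and scenario $0$ with probability $1-\Phi(z)$. Then

$$\mathbb E[\mathrm{cost}(\mathrm{OPT})]\le1-\Phi(z)+|z|=\frac{1+|z|}{\alpha(P)}.$$

The algorithm's plan for the test order is independent of the scenario. Plan $0$ has expected cost at least $1+|z|$. Plan $b$ has shortfall at least $y_a$ in each scenario $a\notin{\uparrow}b$. Its expected cost is therefore at least

$$y_b+z(P\setminus{\uparrow}b)=1+|z|.$$

So every randomized algorithm pays at least $1+|z|$ in expectation. Multiplying all demands, costs and supplies by a large factor overwhelms any fixed $\beta$. ∎

**Proof of Proposition 9.** Fix $f\ge0$ with $|f|<1$, and apply Lemma 13 with $y_b=1/(1-f({\uparrow}b))$. Replace each order by $n$ consecutive copies, and multiply the supply by $n$. The catalog does not depend on $n$. Draw scenario $a$ with probability $f_a$, and scenario $0$ otherwise. In expectation, OPT pays at most $n(1-|f|+\Psi(f))$.

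Condition on the algorithm's random choices. Let $\nu$ be the average weights that it gives to the plans of the $n$ test orders. These weights do not depend on the scenario. By the cut used in Lemma 13, the expected cost divided by $n$ is at least

$$\nu_0+\sum_b\nu_by_b+\sum_af_a\Big(y_a-\sum_{b\preceq a}\nu_by_b\Big)=\Psi(f)+\nu_0+\sum_b\nu_by_b\big(1-f({\uparrow}b)\big)=1+\Psi(f).$$

Choose $f$ so that $|f|/(1+\Psi(f))$ is close enough to $\delta^\circ(P)$, and let $n\to\infty$. ∎

**Proof of Corollary 10.**

*Chains.* For the chain $1\prec\dots\prec K$, put $h_k=1+\sum_{l\ge k}z_l$ and $q_k=1-h_{k+1}/h_k$. The vector $q$ ranges over $[0,1)^K$. We have $\Phi(z)=|q|$ and $1/(1+|z|)=\prod_k(1-q_k)$. Hence

$$\delta=\max_{|q|\le1}\ |q|\prod_k(1-q_k).$$

These $K+1$ factors sum to $K$. By the AM–GM inequality, $\delta=(K/(K+1))^{K+1}$, attained at $q_k=1/(K+1)$.

*Antichains.* Fix $Z=|z|$. By concavity, $\Phi(z)\le mZ/(m+Z)$, with equality when the coordinates are equal. The function $mZ/((m+Z)(1+Z))$ increases up to $Z=\sqrt m$ and then decreases. The cap $mZ/(m+Z)\le1$ reads $(m-1)Z\le m$.

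For $m\le2$, the point $Z=\sqrt m$ respects the cap. So $\delta=m/(1+\sqrt m)^2$, which gives the ratios $4/3$ and $(5+4\sqrt2)/7$. For $m\ge3$, the optimum is $Z=m/(m-1)$, which gives $\alpha=2-1/m$.

The substitution $z_b=f_b/(1-f_b)$ yields $\Phi(z)=|f|$ and $|z|=\Psi(f)$. So $\alpha^\circ=\alpha$ on antichains.

*Width $m$.* The lower bound follows by restricting to a largest antichain. For the upper bound, partition $P$ into $m$ chains by Dilworth's theorem [Dil50]. Define $h_k$ within each chain as above. Each term of $\Phi$ is at most $1-h_{k+1}/h_k\le\ln(h_k/h_{k+1})$. Summing and using concavity gives

$$\Phi(z)\le g(|z|),\qquad g(Z):=m\ln(1+Z/m).$$

Since $(1+Z)g'(Z)\ge1$, the ratio $g(Z)/(1+Z)$ increases as long as $g(Z)<1$. So $\min\{1,g(Z)\}/(1+Z)$ is largest at $Z^*=m(e^{1/m}-1)$, where $g=1$. Thus $\alpha(P)\le1+1/Z^*$. The last inequality of the corollary follows from $Z^*\ge1+1/(2m)$.

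For $m$ disjoint chains of length $K$, take every $q_k=1/(mK)$. Then $\Phi(z)=1$ and $|z|\to Z^*$, so the bound is attained in the limit.

*Divisible plans on $m$ disjoint chains.* The terms of $\Psi$ on a chain $H$ form an upper Riemann sum for $\int_0^{f(H)}dr/(1-r)$. With $F=|f|$, convexity gives

$$\Psi(f)\ge\psi(F):=-m\ln(1-F/m).$$

Equal coordinates attain this bound as $K\to\infty$. Hence $\delta^\circ$ tends to $\sup_{F<1}F/(1+\psi(F))$. The derivative of this ratio has the sign of $1+\psi-F\psi'$, which is decreasing in $F$.

For $m=1$, it vanishes at $F=1-1/\xi$, where the ratio equals $1/\xi$. For $m\ge2$, it is nonnegative at $F=1$, because $\psi(1)\ge1$ and $\psi'(1)\le2$. The limit of $\alpha^\circ$ is then $1+1/\psi(1)$. ∎

### A.3 Proofs for Sections 6 and 7

**Proof of Theorem 11.** For a single-class order each $u_i$ is a scalar, and

$$V_i+\mathrm{gap}(u_k-u_i)=w_i+\max\{u_i,u_k\}.$$

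Let $\rho_k\in\{C,R\}$ be the factor assigned to plan $k$. Note that $R\ge C>1$.

Fix a distribution $\mu$ of $k$. The measure $\mu'_k=\rho_k\mu_k$ has mass at least $1$. Let $\nu\le\mu'$ be one unit of this mass, taken in increasing order of $u_k$. Draw $i\sim\nu$ independently of $k$. By the minimax theorem, feasibility follows from

$$\mathbb Ew_i+\mathbb E\max\{u_i,u_k\}\le\sum_k\mu'_k(w_k+u_k).$$

Since $\nu\le\mu'$, we have $\mathbb Ew_i\le\sum_k\mu'_kw_k$. For $r\ge0$, put $F=\mu(u\le r)$ and $G=\nu(u\le r)=\min\{1,\mu'(u\le r)\}$. It remains to show that

$$1\le FG+\mu'(u>r),\tag{8}$$

because integrating over $r$ then bounds the second term.

If $G=1$, then (8) follows from $\mu'\ge\mu$. Suppose $G<1$. If the recommended plan has $u>r$, the right side of (8) is at least

$$RF^2+C(1-F)=1+\big(\sqrt R\,F-\sqrt\lambda\big)^2.$$

Otherwise it is at least

$$CF^2+R(1-F)=1+\lambda F^2+(R-1)(1-F)^2+(R-2)F(1-F).$$

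By the AM–GM inequality and the identity $2\sqrt{\lambda(R-1)}=1-\lambda$, this is at least $1+(R-C)F(1-F)\ge1$. So the constraints are feasible. Applying Lemma 3 to ADV and to OPT gives the two guarantees.

For optimality we adapt the instance of [NCYT26]. One unit of demand may be declined, or served at cost $w=2\lambda/(1+\lambda)$. The recommendation is to decline. Suppose the algorithm serves with probability $\gamma$.

With no supply, it pays $1+\gamma w$ while ADV pays $1$. So the first guarantee forces $\gamma\le(1+\lambda)/2$. With ample supply, OPT pays $w$ and the algorithm pays $1-\gamma(1-w)\ge(1+\lambda)/2=Rw$. ∎

**Proof of Theorem 12.** Put $u_{s,b}=\mathbb E(D_b-s_b)_+$. Demand in excess of the supply is lost, so $V_s\ge|u_s|$. Since $X_b^r\le r_b$,

$$(X_b^r-s_b)_+\le\big(\min\{D_b,r_b\}-s_b\big)_++(X_b^r-D_b)_+.$$

The first term on the right is zero if $r_b\le s_b$. Otherwise it equals $(D_b-s_b)_+-(D_b-r_b)_+$. In both cases its expectation is $(u_{s,b}-u_{r,b})_+$.

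On an antichain, $\mathrm{gap}(v)=\sum_b(v_b)_+$. So running $\pi_r$ with supply $s$ has expected cost at most $V_r+\mathrm{gap}(u_s-u_r)+\beta$. Lemma 4, applied to the pairs $(V_r,u_r)$ for $r\in\Sigma$, gives the required distribution.

For optimality, take the single-order scenarios of Proposition 8 on an antichain. They form a system with deterministic demand in which the plan is fixed before any withdrawal. No plan withdraws more than the demand, so $\beta=0$. ∎
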